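# A short proof that a family of squared NCP-functions has Lipschitz continuous gradients for $p\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of a theorem of Hu, Huang and Chen: for $p\ge2$ and $\theta\in(0,1]$, the square of their generalized Fischer–Burmeister function has a globally Lipschitz continuous gradient. The proof writes the gradient in polar form with respect to the $p$-norm and then applies the triangle inequality. It uses no Hessian and no case distinction on the pair of points. For the same parameters, the polar form also gives an explicit Lipschitz constant and the semismoothness of the gradient.

*MSC:* 90C33; 26A16

*Keywords:* Complementarity problem; NCP-function; Merit function; Lipschitz continuous gradient

## 1. Introduction

Given a continuously differentiable mapping $F:\Re^n\to\Re^n$, the nonlinear complementarity problem (NCP) asks for $x\in\Re^n$ with
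$$x\ge0,\qquad F(x)\ge0,\qquad x^{\mathrm T}F(x)=0. \tag{1.1}$$
A standard approach, described in the monograph [5], turns (1.1) into an unconstrained minimization problem by means of the following notion.

**Definition 1.1.** An NCP-function is a function $\phi:\Re^2\to\Re$ whose zero set is $\{(a,b): a\ge0,\ b\ge0,\ ab=0\}$.

The best known example is the Fischer–Burmeister (FB) function $\sqrt{a^2+b^2}-a-b$ [6]. Kanzow and Kleinmichel [8] generalized it by changing the quadratic form under the root, and Chen and Pan [2] by passing to the $p$-norm. Hu, Huang and Chen [7] combined the two ideas in the NCP-functions
$$\phi_{\theta p}(a,b):=\sqrt[p]{\theta(|a|^p+|b|^p)+(1-\theta)|a-b|^p}-a-b,\qquad p>1,\ \theta\in(0,1]. \tag{1.2}$$
The associated squared function and merit function are
$$\psi_{\theta p}(a,b):=\tfrac12\phi_{\theta p}^2(a,b),\qquad \Psi_{\theta p}(x):=\sum_{i=1}^n\psi_{\theta p}(x_i,F_i(x)). \tag{1.3}$$

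The main theorem of [7] (Theorem 2.1 there) states that $\nabla\psi_{\theta p}$ is globally Lipschitz continuous whenever $p\ge2$ and $\theta\in(0,1]$. The case $\theta=1$ is due to Chen [1]. See [3] for the FB function over second-order cones, and [12] for a general class of NCP-functions that are smooth away from the origin.

The proof in [7] distinguishes three cases, computes all second partial derivatives, and bounds them one by one. A standard homogeneity argument would shorten it: away from the origin the Hessian is continuous and homogeneous of degree zero, so it is bounded by compactness. That route still requires twice differentiability, a mean value inequality along segments, and an extra step for segments that meet the origin. It also gives no explicit constant.

*Can the theorem be read off directly from the formula for the gradient?*

In this paper, we show that it can. Firstly, we observe that $\psi_{\theta p}$ is, after a linear substitution, half the square of a $p$-norm minus a linear form. On the unit sphere of that norm the denominators in the gradient equal one, and what remains is visibly Lipschitz continuous. One application of the triangle inequality then handles all pairs of points at once. Secondly, for the same parameters, we deduce the constant $24p\,\theta^{-1/p}$ and recover the semismoothness of $\nabla\psi_{\theta p}$ proved in [7].

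The passage from the sphere to the whole space is classical. The second inequality in (2.4) below goes back to Massera and Schäffer [9] (see also [4]), and it is commonly used to extend Lipschitz mappings homogeneously; a pointwise version of that extension appears in [10, Lemma 2.8]. We prove what we need of it in one line. Our contribution is only to use it, together with the polar form (2.3), in place of the Hessian estimates. No result of [7] is used in the proofs.

Section 2 contains the proof of the theorem and the explicit constant. Section 3 draws the consequences for the merit function, and Section 4 concludes.

Throughout, vectors are columns, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_p$ is the $p$-norm for $1\le p\le\infty$.

## 2. Lipschitz continuity of the gradient

Define a linear mapping $A:\Re^2\to\Re^3$, a vector $c\in\Re^3$ and a function $f:\Re^3\to\Re$ by
$$A\begin{pmatrix}a\\ b\end{pmatrix}:=\begin{pmatrix}\theta^{1/p}a\\ \theta^{1/p}b\\ (1-\theta)^{1/p}(a-b)\end{pmatrix},\qquad c:=\theta^{-1/p}\begin{pmatrix}1\\1\\0\end{pmatrix},\qquad f(z):=\tfrac12\big(\|z\|_p-c^{\mathrm T}z\big)^2 .$$
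Then, for all $\xi\in\Re^2$,
$$\phi_{\theta p}(\xi)=\|A\xi\|_p-c^{\mathrm T}A\xi,\qquad \psi_{\theta p}(\xi)=f(A\xi). \tag{2.1}$$

**Theorem 2.1.** *Let $p\ge2$ and $\theta\in(0,1]$. Then $\psi_{\theta p}$ is differentiable on $\Re^2$, and there is a constant $L>0$ such that*
$$\|\nabla\psi_{\theta p}(\xi)-\nabla\psi_{\theta p}(\zeta)\|\le L\|\xi-\zeta\|\qquad\text{for all }\xi,\zeta\in\Re^2. \tag{2.2}$$

**Proof.** By (2.1) and the chain rule, it suffices to show that $f$ is differentiable and that $\nabla f$ is Lipschitz continuous in some norm. We use $\|\cdot\|_p$.

Every point of $\Re^3$ can be written as $ru$ with $r\ge0$ and $\|u\|_p=1$. For $r>0$, the gradient of $\|\cdot\|_p$ at $ru$ is $\sigma(u):=(\operatorname{sgn}(u_i)|u_i|^{p-1})_{i=1}^3$. Hence
$$\nabla f(ru)=rH(u),\qquad\text{where } H(u):=(1-c^{\mathrm T}u)(\sigma(u)-c). \tag{2.3}$$
This also holds for $r=0$, because $f(z)=O(\|z\|^2)$.

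Since $p\ge2$, the function $\operatorname{sgn}(t)|t|^{p-1}$ has slope between $0$ and $p-1$ on $[-1,1]$. Thus both factors of $H$ are bounded and Lipschitz continuous on the cube $[-1,1]^3$, which contains the unit sphere. Let $K$ be both a bound and a Lipschitz constant for $H$ on this cube.

Now take any two points $z=ru$ and $w=sv$, written as above. The triangle inequality and the identity $s(u-v)=(z-w)-(r-s)u$ give
$$|r-s|\le\|z-w\|_p,\qquad s\|u-v\|_p\le2\|z-w\|_p. \tag{2.4}$$
Therefore
$$\|\nabla f(z)-\nabla f(w)\|_p=\big\|(r-s)H(u)+s\big(H(u)-H(v)\big)\big\|_p\le3K\|z-w\|_p. \qquad\square$$

**Remark 2.1.** The assumption $p\ge2$ enters only through the slope of $\operatorname{sgn}(t)|t|^{p-1}$. It cannot be dropped, since (2.2) fails for $\theta=1$ and $1<p<2$ [7, Remark 2.1]. On the other hand, neither the dimension nor the particular $A$ and $c$ played any role. For $p\ge2$, the same proof applies to $\frac12(\|A\xi\|_p-c^{\mathrm T}A\xi)^2$ with any matrix $A$ and any vector $c$.

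The theorem is now fully proved. Keeping track of the constants gives the following supplement.

**Proposition 2.1.** *Let $p\ge2$ and $\theta\in(0,1]$. Then (2.2) holds with $L=24p\,\theta^{-1/p}$.*

**Proof.** Put $h:=\xi-\zeta$ and $e:=A^{\mathrm T}c=(1,1)^{\mathrm T}$, and write $A\xi=ru$ and $A\zeta=sv$ as before. By (2.1) and (2.3), we have $\nabla\psi_{\theta p}(\xi)=\phi_{\theta p}(\xi)(A^{\mathrm T}\sigma(u)-e)$. Hence
$$\nabla\psi_{\theta p}(\xi)-\nabla\psi_{\theta p}(\zeta)=\big(\phi_{\theta p}(\xi)-\phi_{\theta p}(\zeta)\big)\big(A^{\mathrm T}\sigma(u)-e\big)+\phi_{\theta p}(\zeta)A^{\mathrm T}\big(\sigma(u)-\sigma(v)\big).$$
Each column of $A$ has $p$-norm one and at most two nonzero entries. So $\|Ah\|_p\le\|h\|_1$, and $\|A^{\mathrm T}y\|_\infty\le2\|y\|_\infty$ for all $y\in\Re^3$. Together with (2.4), this yields
$$|\phi_{\theta p}(\xi)-\phi_{\theta p}(\zeta)|\le2\|h\|_1,\qquad \|A^{\mathrm T}\sigma(u)-e\|_\infty\le3,$$
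$$|\phi_{\theta p}(\zeta)|=s|1-c^{\mathrm T}v|\le3\theta^{-1/p}s,\qquad s\|A^{\mathrm T}(\sigma(u)-\sigma(v))\|_\infty\le4(p-1)\|h\|_1 .$$
It follows that
$$\|\nabla\psi_{\theta p}(\xi)-\nabla\psi_{\theta p}(\zeta)\|_\infty\le\big(6+12(p-1)\theta^{-1/p}\big)\|h\|_1\le12p\,\theta^{-1/p}\|h\|_1 .$$
On $\Re^2$ we have $\|\cdot\|\le\sqrt2\,\|\cdot\|_\infty$ and $\|\cdot\|_1\le\sqrt2\,\|\cdot\|$, which gives the result. $\square$

The Hessian bounds of [7] have the same order in $p$ and $\theta$ when the norm equivalence constant there is taken to be $\theta^{-1/p}$. The shorter argument therefore loses at most an absolute factor.

## 3. Properties of the merit function

A locally Lipschitz continuous mapping $G$ is semismooth at $x$ [11,13] if it is directionally differentiable at $x$ and
$$G(x+h)-G(x)-Vh=o(\|h\|)\qquad\text{as }h\to0,\ V\in\partial G(x+h),$$
where $\partial G$ is Clarke's generalized Jacobian. A differentiable function is called $SC^1$ if its gradient is semismooth everywhere.

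We use two standard facts (see [11] and [5, Section 7.4]). A mapping that is continuously differentiable near a point is semismooth there. Sums, products and compositions of semismooth mappings are semismooth.

The next result corresponds to [7, Proposition 3.1(i) and (iii)].

**Proposition 3.1.** *Let $p\ge2$ and $\theta\in(0,1]$.*

(i) *The function $\psi_{\theta p}$ is $SC^1$.*

(ii) *If every $\nabla F_i$ is locally Lipschitz continuous, then so is $\nabla\Psi_{\theta p}$. If every $F_i$ is $SC^1$, then so is $\Psi_{\theta p}$.*

**Proof.** (i) Let $G:=\nabla\psi_{\theta p}$, which is Lipschitz continuous by Theorem 2.1. By (2.3),
$$G(\xi)=rA^{\mathrm T}H(u),\qquad r=\|A\xi\|_p,\quad u=A\xi/r\qquad(\xi\ne0),$$
where $r>0$ because $A$ is injective. As $H$ is continuously differentiable for $p\ge2$, the mapping $G$ is continuously differentiable, and hence semismooth, away from the origin.

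Moreover, $G(th)=tG(h)$ for all $t\ge0$, so $G$ is directionally differentiable at the origin. For $h\ne0$, the only element of $\partial G(h)$ is the Jacobian $V$ of $G$ at $h$. Differentiating $G(th)=tG(h)$ at $t=1$ gives $Vh=G(h)$. Thus $G(h)-G(0)-Vh=0$, and $G$ is semismooth at the origin as well.

(ii) With $e_i$ the $i$-th coordinate vector,
$$\nabla\Psi_{\theta p}(x)=\sum_{i=1}^n\left(\frac{\partial\psi_{\theta p}}{\partial a}(x_i,F_i(x))\,e_i+\frac{\partial\psi_{\theta p}}{\partial b}(x_i,F_i(x))\,\nabla F_i(x)\right).$$
Sums, products and compositions preserve both local Lipschitz continuity and semismoothness. The two claims therefore follow from Theorem 2.1 and (i). $\square$

**Remark 3.1.** The word "locally" cannot be removed from (ii). For $n=1$ and $F(x)=-x^2$, the derivative of $F$ is globally Lipschitz continuous. However, $\Psi_{\theta p}(x)/x^4\to\psi_{\theta p}(0,-1)=2$ as $x\to\infty$, whereas a function with a globally Lipschitz continuous gradient grows at most quadratically.

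## 4. Conclusions

We reproved the global Lipschitz continuity of $\nabla\psi_{\theta p}$ for the full range $p\ge2$, $\theta\in(0,1]$ treated in [7]. The proof rests on the polar form (2.3), the Lipschitz continuity of one scalar function on $[-1,1]$, and the triangle inequality. The same formula gave an explicit constant and the $SC^1$ property. It would be of interest to know whether a similar normalization shortens the corresponding proofs over second-order cones [3], where the FB function is also nonsmooth at points other than the origin.
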